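# Shallow Linear Decision Tree Policies by Bisection and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer linear program with a fixed feasible set can be solved, for every real cost vector, by a linear decision tree of polynomial depth. Guyard, Oliveira, Schiffer, Uchoa, and Vidal derive this from a point-location theorem of Kolinek. Their depth is $2n^4\log_2(nM)+\mathcal O(n^3)$, where $n$ is the dimension and $M$ bounds the entries of the edge vectors of the convex hull. We give a short, self-contained proof whose tools are Cramer's rule, bisection, and the pigeonhole principle. It yields the smaller depth $2n^2\lceil\log_2(32n^2M)\rceil$, which is optimal up to a constant factor when $M\ge n\ge 2$.

## 1. Introduction

Consider the integer linear program

$$\max_{\mathbf x\in\mathcal X}\ \mathbf c^{\mathrm T}\mathbf x, \tag{$P$}$$

in which the finite set $\mathcal X\subseteq\mathbb Z^n$ is known in advance and the cost vector $\mathbf c\in\mathbb R^n$ arrives later. We assume $|\mathcal X|\ge2$. The question is how few operations on $\mathbf c$ are needed when any amount of work on $\mathcal X$ may be done beforehand.

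### Policies as Linear Decision Trees

A *linear decision tree* (LDT) is a ternary tree whose internal nodes each branch on the sign, in $\{-,0,+\}$, of an affine function of $\mathbf c$. It is a *policy* for Problem $(P)$ if every $\mathbf c$ reaches a leaf labeled with a solution that is optimal for $\mathbf c$. A policy on $\mathbb R^n$ also serves every smaller cost domain.

The main theorem of Guyard et al. [6, Property 2.2] states that every feasible set has a policy of depth

$$2n^4\log_2 n+2n^4\log_2M+\mathcal O(n^3), \tag{1.1}$$

with $M$ as in (2.1) below. Their proof reduces Problem $(P)$ to finding the signs of many integer linear forms. That task carries the difficulty, and they solve it by citing Kolinek [10], who builds on Meyer auf der Heide [12]. Their separate hardness theorem on the number of leaves is not considered here.

### Contributions

This paper solves the sign problem directly.

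- We prove the existence theorem at full strength with one loop. Each pass estimates all undecided forms from at most $n$ of them and keeps only those whose value is tiny. A count of integer points shows that there are at most $2n$ passes. The proof needs no decomposition of an arrangement, random sampling, Diophantine approximation of $\mathbf c$, or induction on the dimension.
- The same proof lowers the depth to $\mathcal O(n^2\log(2nM))$, with tests drawn from an explicit finite family.
- Two examples, not needed for the proof, show that this order is optimal for $M\ge n$, and that the smaller family of tests proposed in [6] can force exponential depth.

Section 2 contains the whole proof and Section 3 the examples. Section 4 compares the argument with earlier ones and credits its ingredients. Section 5 lists the remaining questions.

## 2. Existence of Shallow Policies

We recall why signs are enough, then show how to find them, and finally read off the policy.

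### 2.1. Edge Vectors and Optimality

Let $\mathcal E(\mathcal X)$ be the set of vectors $\mathbf y-\mathbf x$, where $\mathbf x$ and $\mathbf y$ are the two ends of an edge of $\operatorname{conv}(\mathcal X)$, and put

$$M=\max_{\mathbf a\in\mathcal E(\mathcal X)}\|\mathbf a\|_\infty. \tag{2.1}$$

Two vertices are joined by an edge exactly when their normal cones meet in dimension $n-1$ [15, Sec. 7.1]. The forms $\mathbf c\mapsto\mathbf c^{\mathrm T}\mathbf a$ with $\mathbf a\in\mathcal E(\mathcal X)$ are therefore the *dividers* of [6], and $M$ is the parameter used there. As in [6], the starting point is the optimality criterion of the simplex method.

**Property 2.1.** *The signs of $\mathbf c^{\mathrm T}\mathbf a$ for $\mathbf a\in\mathcal E(\mathcal X)$ determine the set of optimal vertices in Problem $(P)$.*

*Proof.* A polytope lies in the cone spanned at any vertex by the incident edges [15, Lemma 3.6]. So a vertex $\mathbf x$ is optimal if and only if $\mathbf c^{\mathrm T}(\mathbf y-\mathbf x)\le0$ for each neighbor $\mathbf y$. ∎

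### 2.2. Sign Retrieval by Repeated Bisection

Let $M\ge1$ be an integer, let $\mathcal A\subseteq\{-M,\dots,M\}^n\setminus\{\mathbf 0\}$, and set

$$q=4nM,\qquad k=\lceil\log_2(2nq)\rceil .$$

The following procedure maintains the set $\mathcal U$ of vectors $\mathbf a$ for which the sign of $\mathbf c^{\mathrm T}\mathbf a$ is still undecided. All ties are broken by fixed rules.

> **Algorithm 1.** Start with $\mathcal U=\mathcal A$. While $\mathcal U\neq\emptyset$, perform the following *round*.
>
> 1. Among the bases of $\operatorname{span}(\mathcal U)$ contained in $\mathcal U$, take one, $\mathbf b_1,\dots,\mathbf b_r$, whose parallelepiped has the largest $r$-dimensional volume.
> 2. By comparisons, find $\mathbf v\in\{\pm\mathbf b_1,\dots,\pm\mathbf b_r\}$ maximizing $s=\mathbf c^{\mathrm T}\mathbf v$. If $s=0$, give sign $0$ to all of $\mathcal U$ and stop.
> 3. Locate each ratio $\mathbf c^{\mathrm T}\mathbf b_i/s$ by halving the interval $[-1,1]$ $k$ times, and let $z_i$ be the midpoint of the final interval. To compare the ratio with a number $\tau$, test the sign of $\mathbf c^{\mathrm T}(\mathbf b_i-\tau\mathbf v)$.
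> 4. For each $\mathbf a=\sum_i\lambda_i\mathbf b_i$ in $\mathcal U$, form the estimate $e(\mathbf a)=\sum_i\lambda_iz_i$. If $|e(\mathbf a)|>1/(2q)$, give $\mathbf a$ the sign of $e(\mathbf a)$ and remove it from $\mathcal U$.

The number $s$ is never computed. The vector $\mathbf c$ is accessed only through the linear tests of Steps 2 and 3, and every choice depends only on $\mathcal A$, $M$, and earlier outcomes. Algorithm 1 thus describes an LDT.

**Proposition 2.2.** *For every $\mathbf c\in\mathbb R^n$, Algorithm 1 finds the sign of $\mathbf c^{\mathrm T}\mathbf a$ for all $\mathbf a\in\mathcal A$ with at most $2n^2\lceil\log_2(32n^2M)\rceil$ tests.*

*Proof.* We analyze one round and then count the rounds.

*One round.* We have $s=\max_i|\mathbf c^{\mathrm T}\mathbf b_i|$. If $s=0$, then $\mathbf c$ is orthogonal to $\mathcal U$ and Step 2 is correct. Suppose $s>0$, and let $\mathbf a=\sum_i\lambda_i\mathbf b_i\in\mathcal U$. Replacing $\mathbf b_i$ by $\mathbf a$ multiplies the volume by $|\lambda_i|$ (Cramer's rule), so maximality gives $|\lambda_i|\le1$. Each $z_i$ is within $2^{-k}$ of $\mathbf c^{\mathrm T}\mathbf b_i/s$, and hence

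$$\left|\frac{\mathbf c^{\mathrm T}\mathbf a}{s}-e(\mathbf a)\right|\le n2^{-k}\le\frac1{2q}.$$

Every sign given in Step 4 is therefore correct, and every $\mathbf a$ left in $\mathcal U$ satisfies

$$|\mathbf c^{\mathrm T}\mathbf a|\le s/q. \tag{2.2}$$

*Number of rounds.* Suppose that $2n$ rounds get past Step 2, with vectors $\mathbf v_1,\dots,\mathbf v_{2n}$ and values $s_t=\mathbf c^{\mathrm T}\mathbf v_t>0$. By (2.2), $s_{t+1}\le s_t/q$. Consider the $q^{2n}$ sums

$$d_1\mathbf v_1+\dots+d_{2n}\mathbf v_{2n},\qquad d_t\in\{0,\dots,q-1\}.$$

They are distinct: if two digit strings first differ at position $t$, the inner products of their sums with $\mathbf c$ differ by at least

$$s_t-(q-1)\sum_{u>t}s_u\ \ge\ s_t\Bigl(1-(q-1)\sum_{j=1}^{2n-t}q^{-j}\Bigr)>0.$$

But their entries are integers of absolute value at most $2n(q-1)M=q(q-1)/2$. There are only $(q^2-q+1)^n<q^{2n}$ such vectors, a contradiction. So at most $2n$ rounds are started.

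A round makes at most $2n$ tests in Step 2 and $nk$ in Step 3. The total is at most $2n^2(k+2)=2n^2\lceil\log_2(32n^2M)\rceil$. ∎

### 2.3. Policies of Nearly Quadratic Depth

**Theorem 2.3.** *Let $\mathcal X\subseteq\mathbb Z^n$ be finite, with $M$ as in (2.1). There is a ternary LDT of depth*

$$D\le 2n^2\lceil\log_2(32n^2M)\rceil\le 4n^2\log_2n+2n^2\log_2M+12n^2 \tag{2.3}$$

*that identifies, for every $\mathbf c\in\mathbb R^n$, the set of optimal vertices in Problem $(P)$. In particular, there is a policy of this depth.*

*Proof.* Apply Proposition 2.2 to $\mathcal A=\mathcal E(\mathcal X)$. By Property 2.1, all cost vectors that reach a given leaf have the same optimal vertices. Label the leaf with this set, or with any one of its members. ∎

For all $n,M\ge1$, the right-hand side of (2.3) is at most $2n^4\log_2n+2n^4\log_2M+12n^2$. Theorem 2.3 thus implies (1.1), including for irrational costs and tied optima.

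The tests also have small coefficients. Each $\tau$ in Step 3 is a multiple of $2^{1-k}$ in $[-1,1]$, and $2^{k-1}<8n^2M$. After clearing denominators, every test has the form

$$\operatorname{sign}\,\mathbf c^{\mathrm T}(\alpha\mathbf a+\beta\mathbf a'),\qquad \mathbf a,\mathbf a'\in\mathcal E(\mathcal X),\quad \alpha,\beta\in\mathbb Z,\quad|\alpha|,|\beta|\le8n^2M. \tag{2.4}$$

One test costs $\mathcal O(n)$ arithmetic operations, which gives the following consequence.

> If the coordinates of all feasible solutions have at most $L$ bits, Problem $(P)$ has an LDT policy that answers each query in $\mathcal O(n^3(L+\log n))$ arithmetic operations. Its tests have integer coefficients of $\mathcal O(L+\log n)$ bits.

As in [6], only the traversal is counted. Steps 1 and 4 are carried out when the tree is built. We make no claim that they are fast or that the tree is small.

## 3. Limits of Shallow Policies

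Both examples come from one construction. Let $\mathcal G\subseteq\mathbb Z^n$ be a finite set of nonzero, pairwise nonparallel vectors, and let $\mathcal X_{\mathcal G}$ be the set of its subset sums. A subset has an optimal sum exactly when it contains every $\mathbf g$ with $\mathbf c^{\mathrm T}\mathbf g>0$ and no $\mathbf g$ with $\mathbf c^{\mathrm T}\mathbf g<0$. The optimal face is therefore an edge exactly when a single $\mathbf g$ is orthogonal to $\mathbf c$, and $\mathcal E(\mathcal X_{\mathcal G})=\pm\mathcal G$.

If no $\mathbf g$ is orthogonal to $\mathbf c$, the only optimal subset is $S(\mathbf c)=\{\mathbf g\in\mathcal G:\mathbf c^{\mathrm T}\mathbf g>0\}$, so no other subset has the same sum. Two such cost vectors with different sets $S(\mathbf c)$ must thus reach different leaves of any policy.

### 3.1. A Lower Bound on the Depth

**Proposition 3.1.** *For all $n\ge2$ and $M\ge1$, there is a feasible set with parameter $M$ for which every policy on $\mathbb R^n$ has depth at least $\binom n2\log_3(2M+1)$.*

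*Proof.* Let $\mathcal G$ consist of the vectors in $\{-M,\dots,M\}^n$ whose last nonzero entry is $1$. Choose $c_1,\dots,c_n$ in turn, keeping them linearly independent over $\mathbb Q$. Given $c_1,\dots,c_{j-1}$, the vectors of $\mathcal G$ whose last nonzero entry is in position $j$ compare $c_j$ with $(2M+1)^{j-1}$ distinct thresholds. We may place $c_j$ in any of the open intervals that these thresholds define. This produces at least $\prod_j(2M+1)^{j-1}=(2M+1)^{\binom n2}$ different sets $S(\mathbf c)$, while a tree of depth $D$ has at most $3^D$ leaves. ∎

For $M\ge n\ge2$, the worst-case depth of a best policy is therefore $\Theta(n^2\log M)$.

### 3.2. Policies Restricted to Dividers

Guyard et al. [6, Sec. 6] ask whether a finite family of candidate tests achieves (1.1), and suggest the dividers. The finite family (2.4) does achieve it. The dividers alone do not, by a standard adversary argument.

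**Proposition 3.2.** *For every $n\ge2$, there is a feasible set with $M=1$ and coordinates of $\mathcal O(n)$ bits for which every policy on $\mathbb R^n$ that tests only dividers has depth at least $2^{n-1}$.*

*Proof.* Let $\mathcal G=\{1\}\times\{-1,1\}^{n-1}$. Its subset sums have entries of absolute value at most $2^{n-1}$. The cost vector $\mathbf c_0=(1,\mathbf 0)$ has $S(\mathbf c_0)=\mathcal G$. For $\mathbf g=(1,\boldsymbol\sigma)\in\mathcal G$, the cost vector $\mathbf c_{\mathbf g}=(n-2,-\boldsymbol\sigma)$ takes the value $-1$ on $\mathbf g$ and at least $1$ on the rest of $\mathcal G$. The vectors $\mathbf c_0$ and $\mathbf c_{\mathbf g}$ must reach different leaves, and only the dividers $\pm\mathbf g$ separate them. The path followed by $\mathbf c_0$ thus contains a separate test for each $\mathbf g\in\mathcal G$. ∎

## 4. Related Works on Sign Retrieval

Any method for the sign problem gives a policy through Property 2.1. We compare the main existing routes with Section 2.2.

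*Geometric decompositions.* Meyer auf der Heide [12], whose work underlies [10] and hence [6], confines the input to a cube so small that the hyperplanes meeting it share a point, and then recurses in lower dimension. Meiser [11] and Ezra and Sharir [3] combine random sampling with a decomposition of the cells of an arrangement. Algorithm 1 constructs no cells or projections.

*Inference dimension.* Kane, Lovett, and Moran [8, Cor. 1.9] obtain depth $\mathcal O(n\log(nM)\log|\mathcal A|)$ using only signs and comparisons of the given forms. Cohen-Addad et al. [2] adapt this framework to optimization. The proof in [8] starts from a pigeonhole count similar to ours. It then needs a cone-inference argument, a sampling lemma, a bound on the number of cells, Fredman's sorting theorem, and derandomization by double sampling. Here the count bounds the number of rounds directly, and those further steps disappear. Their bound is better when $\log|\mathcal A|=o(n)$. Ours saves a factor of order $\log(2M)$ when $\mathcal A$ is the whole box.

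*Diophantine approximation.* Frank and Tardos [5] replace a vector by an integer one that has the same signs on all small integer forms. Fischer, Polak, and Schmidt [4] recently carried this out for real inputs with additions and comparisons, which gives another short route to polynomial depth. That route also uses bisection. It then computes a simultaneous Diophantine approximation and recurses on the residual vector, so later tests must be translated back to the original input. It has the advantage of running in uniform polynomial time. Algorithm 1 has neither the approximation step nor the recursion. It never changes $\mathbf c$, its signs are correct for arbitrary real forms, and integrality is used only to count the rounds.

*Origins of the ingredients.* None of the individual tools is new.

- A basis of maximum volume is the classical device behind Auerbach's lemma and the barycentric spanners of Awerbuch and Kleinberg [1]. Recomputing it on the surviving candidates is familiar from phased elimination in online learning; see, for example, [13].
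- Bisecting ratios against a reference vector, and deciding the forms with large estimates, appears in Hopkins, Kane, Lovett, and Mahajan [7]. Theirs is the closest earlier procedure. It is randomized, and it uses isotropic position to ensure that many forms are decided.
- Tests of the form (2.4) are generalized comparisons in the sense of [9].
- The count is the pigeonhole argument of Siegel's lemma. Its conclusion, that bounded integer forms cannot decrease geometrically for long, is a variant of a lemma of Goemans reported by Radzik [14].

What this paper adds is their combination, with progress measured by the magnitude of the undecided forms rather than by their number or their rank. We are not aware of an earlier proof along these lines.

## 5. Conclusion and Perspectives

Shallow policies exist for two elementary reasons. Bisection on a basis of maximum volume shrinks the undecided values by a factor $q$, and bounded integer vectors leave room for fewer than $2n$ such scales. This proves the existence theorem of [6] with $n^2$ in place of $n^4$.

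Our results leave two questions unanswered. For constant $M$, Theorem 2.3 and Proposition 3.1 differ by a factor of order $\log n$. Also, the feasible set in Proposition 3.2 is not binary, so it does not decide whether dividers alone give polynomial depth when $\mathcal X\subseteq\{0,1\}^n$.
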